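# Approximating the Optimal Regret of a Linear Bandit Driven by a Linear Gaussian Dynamical System Is EXPTIME-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the rewards of a bandit are outputs of a known linear Gaussian dynamical system, the Kalman filter solves the estimation problem exactly. It is natural to look for an efficient rule that turns its predictions into nearly optimal actions, at least for observable systems. We show that this cannot be expected in general. Approximating the optimal regret within a factor $2^{N^c}$, where $N$ is the input length and $c>0$ is a constant, is EXPTIME-complete. It is therefore impossible in polynomial time, with no unproved hypothesis. If the horizon and all numerical parameters are polynomially bounded, approximation within $N^c$ is PSPACE-complete, and no polynomial-time policy achieves that factor unless PSPACE = BPP. Both results hold with 69 unit-norm actions, for stable and controllable systems that are observable from every single action.

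## I. Introduction

Many sequential decisions are made in an environment that keeps changing while the learner measures it. Gornet, Mo and Sinopoli [1] model this by a linear bandit whose parameter is the state of a known Linear Gaussian Dynamical System (LGDS), and they ask for a policy that minimizes regret. They study the greedy rule KODE and relate its performance to observability. Their later work [2] adds two rules with exploration bonuses, Kalman-UCB and IDEA.

The question behind these methods is whether *any* efficient rule stays close to the optimal policy. The model looks favorable. The posterior is Gaussian, its covariance is determined by the actions alone, and the actions have no effect on the state.

The contributions of this paper are the following.

- We prove that the optimal regret is EXPTIME-hard to approximate within $2^{N^c}$. With polynomially bounded parameters it is PSPACE-hard to approximate within $N^c$. The hard systems have 69 actions and are observable from each of them. The gap persists at all longer horizons, so it also applies to long-run average regret (Theorem 3).
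- We give matching upper bounds. With polynomially bounded parameters and fixed state dimension, the algorithm runs in polynomial time for any number of actions (Theorem 4).
- We deduce that no polynomial-time policy is approximately optimal unless PSPACE = BPP. Even with unlimited offline design, approximately optimal controllers of polynomial size do not exist unless PSPACE = EXPTIME (Corollary 1).

The reduction has three components. A large, slowly varying reward is worth tracking but is costly to sample while it is negative. A cheap measurement of this reward is hidden under Gaussian noise that cancels only if the learner's actions spell out a winning play of a game. A third process supplies the coin tosses of the game, and misreporting a toss causes regret. Cheap tracking is then possible exactly when the game can be won.

Section II states the problem. Section III constructs and analyzes the hard systems. Section IV gives the upper bounds and the consequences for policies, and Section V concludes.

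### A. Related Work

Bandits with stochastically drifting rewards have regret bounds in terms of the drift rate [3]–[5] or an entropy rate [6]. These compare the learner with a clairvoyant oracle and do not give an approximation ratio for general LGDS. For the present model, [2] argues for intractability by showing that estimation and control do not separate and that the dynamic program is nonconvex. That argument gives no complexity lower bound, and we know of no earlier one for this model.

Papadimitriou and Tsitsiklis proved PSPACE-hardness for partially observed Markov decision processes [7] and for restless bandits [8]. The latter result also excludes approximation [9]. These reductions use discrete transitions that depend on the action, and the number of arms in [8] grows with the input. Neither resource is available here.

The closest Gaussian result is that of Ye, Woodford, Roy and Sundaram [10], who show that design-time sensor selection for Kalman filtering is NP-hard to approximate within any constant. We borrow their device of masking a state by white noise that only a suitable combination of measurements cancels. Encoding computations by tiles is classical [11], as is deriving inapproximability of stochastic problems from proof systems [12]. Our starting games come from [13]–[15]. The new step is to realize such a game, including its randomness, in a stationary uncontrolled Gaussian process with a fixed number of actions, where the only measurement is the reward.

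**Notation:** $\|\cdot\|$ is the Euclidean or operator norm, and $\nabla x_t=x_t-x_{t-1}$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

## II. Problem Formulation

In round $t\ge1$ the learner selects $a_t\in\mathcal A\subset\mathbb R^d$ and observes the reward $X_t$, where

$$z_{t+1}=\Gamma z_t+\xi_t,\qquad X_t=\langle a_t,z_t\rangle+\eta_t. \tag{1}$$

The noises $\xi_t\sim\mathcal N(0,Q)$ and $\eta_t\sim\mathcal N(0,\sigma^2)$ are independent, and $\sigma>0$. The data $(\Gamma,Q,\sigma,\mathcal A)$ are rational and known.

**Assumption 1.** $\mathcal A$ consists of $k$ unit vectors.

**Assumption 2.** $(\Gamma,Q^{1/2})$ is controllable, $\Gamma$ has spectral radius less than one, and $z_t$ is stationary.

**Assumption 3.** $(\Gamma,a^\top)$ is observable for every $a\in\mathcal A$.

A policy chooses $a_t$ from the past rewards and an independent random seed. Its regret is

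$$R_n=\sum_{t=1}^n\mathbb E\Big[\max_{a\in\mathcal A}\langle a,z_t\rangle-\langle a_t,z_t\rangle\Big].$$

Let $R_n^*$ be the infimum over all policies.

**Problem 1.** The input is a system satisfying Assumptions 1–3, a horizon $n$ and a rational $\theta>0$, with total length $N$. Given the promise that $R_n^*\le\theta$ or $R_n^*\ge\gamma(N)\theta$, decide which holds.

In the *binary* version, all integers are written in binary. In the *unary* version, $n$ and all numerators and denominators are written in unary. The unary version thus excludes exponentially long horizons and exponentially precise parameters.

We reduce from the following game. It is specified by a Boolean circuit $F$ of size $|F|$ and an integer $T$. The initial position $x_0$ is the zero bit string. At stage $i=1,\dots,T$, a fair bit $r_i$ is announced, the player answers with a bit $u_i$, and $x_i=F(x_{i-1},r_i,u_i)$. The player wins if the first bit of $x_T$ is 1. Let $\mathrm{val}$ be the largest possible winning probability. The next lemma restates known results.

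**Lemma 1.** *Distinguishing $\mathrm{val}=1$ from $\mathrm{val}\le1/2$ is PSPACE-hard for unary $T$ and EXPTIME-hard for binary $T$.*

*Proof.* Consider public-coin interactive proofs with perfect completeness and soundness $1/2$. Every language in PSPACE has one with a polynomial-time verifier [13], [14]. Every language in P has one whose verifier uses polynomial time and logarithmic space, reading coins and messages once [15].

Apply the second result to an exponentially padded language from EXPTIME. The verifier then uses polynomial space and exponential time in the unpadded length. Each padded input symbol can be computed from the position of the input head. In both cases, let $x_i$ encode the verifier's configuration and let $F$ perform one step, ignoring $r_i$ or $u_i$ when it is not needed. Halting configurations are left fixed. ∎

## III. A Hard Family of Systems

Fix a game $(F,T)$. Let $K\ge\max(T,|F|^3)$ be a power of two that exceeds a sufficiently large absolute constant. Set

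$$J=K^7,\quad M=K^{100},\quad b=8\log_2M,\quad B=b+1,\quad W=64b,$$

$$g=M^{-10},\qquad \lambda=M^{-14},\qquad \sigma=M^{-24}.$$

We have not optimized the exponents.

### A. Construction

**The program.** Consider a machine with a one-bit accumulator $\alpha$ and a cyclic tape of $m$ bits. Step $j$ visits cell $j\bmod m$. If that cell holds $y$, an instruction replaces $(\alpha,y)$ as follows. The bits $r$ and $u$ are free.

| SKIP | LOAD | NAND | STORE | COIN | MOVE |
|---|---|---|---|---|---|
| $(\alpha,y)$ | $(y,y)$ | $(1-\alpha y,y)$ | $(\alpha,\alpha)$ | $(r,y)$ | $(u,y)$ |

A program is a list $\iota_1,\dots,\iota_{\ell-1}$ of instructions, where $m$ divides $\ell$. One execution is called a *row*. Step $\ell$ separates consecutive rows and does nothing. Cell 0 is unused and receives only SKIP.

A NAND gate can be evaluated in three passes over the tape. We can therefore construct in polynomial time a program with $65\le m=O(|F|+\log^2K)$ and $\ell=O(m^2)$, so that $\ell\le K$, whose row does the following.

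1. If $\alpha=1$ initially, it resets the stored data to zero.
2. It executes one COIN and later one MOVE. It uses these bits to advance a sequence of $J$ consecutive copies of the game by one stage. It records whether a copy has been lost, and it updates a stage counter by $i\mapsto\min(i+1,JT+1)$.
3. If the new counter is $JT$ and no copy was lost, it ends with an all-zero tape and $\alpha=1$. Otherwise it ends with $\alpha=0$.

In the third item, scratch cells are cleared first, and $\alpha$ is then obtained by negating a cell that holds its complement. The last pass of the program consists of SKIP instructions.

**Keys and tiles.** There are eleven *key types*. The types $\mathrm{acc}_0$, $\mathrm{acc}_1$ and wait have lag 1. The type tape has lag $m$, and the type timer has lag $\ell$. The other six types are *labels*, one for each instruction.

The *keys* $\kappa_t(e)$, indexed by a round $t$ and a type $e$, are independent standard Gaussians. A *tile* played in round $t$ has a *key sum*. Emitting $e$ contributes $+\kappa_t(e)$ to this sum. Absorbing $e$ at lag $j$ contributes $-\kappa_{t-jB}(e)$.

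| Tile | Absorbs | Emits |
|---|---|---|
| Step tile for a transition $(\alpha,y)\to(\alpha',y')$ of instruction $\iota$ | $\mathrm{acc}_\alpha$; tape if $y=1$ | $\mathrm{acc}_{\alpha'}$; tape if $y'=1$; label $\iota$ |
| START | nothing | $\mathrm{acc}_1$, timer |
| NEXT | $\mathrm{acc}_0$, timer, the program | $\mathrm{acc}_0$, timer |
| ACCEPT | $\mathrm{acc}_1$, timer, the program | wait, timer |
| WAIT | wait | wait |
| REVEAL | wait, timer | nothing |
| BLANK | nothing | nothing |

Absorbing *the program* means absorbing label $\iota_j$ at lag $\ell-j$ for every $1\le j<\ell$. We call NEXT and ACCEPT *separators*. There are 32 step tiles, eight of which belong to COIN, and 38 tiles in all.

A *certificate* is a sequence of tiles played $B$ rounds apart, consisting of:

- START;
- $JT$ rows of step tiles, each followed by NEXT except the last, which is followed by ACCEPT;
- $\ell-1$ WAIT tiles and then REVEAL.

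The rows must trace an execution that begins with $\alpha=1$ and an arbitrary tape and ends with $\alpha=1$. The contents of cell 0 are disregarded. Thus the COIN and MOVE bits of a certificate win all $J$ copies of the game.

A certificate is *clean* if the initial tape is zero and cell 0 stays zero. In a clean certificate every emitted key is absorbed exactly once, and no other key is absorbed. Its key sums therefore add to zero. It fits into

$$L=B\big((JT+1)\ell+1\big)\le K^{10}$$

rounds, with $b$ spare rounds before each tile.

**The LGDS.** Let $w_t$ and $\zeta_t$ be further independent standard Gaussian white noises, and put $\rho=1-1/M$. Define the stationary processes

$$\phi_t=2^{-W}\sum_{j=0}^W\binom Wj w_{t-1-j},\qquad p_{t+1}=\rho p_t+q_t,\qquad q_{t+1}=\rho q_t+\zeta_{t+1}.$$

The *value* of a tile is $g$ times its key sum, plus $\lambda p_t$ if the tile is REVEAL. One action, called PAY, has reward $p_t$. Every other action is a tile together with a sign $s\in\{\pm1\}$, and its reward is $s\phi_t$ plus the value of the tile. A COIN tile with bit $r$ is available only with $s=2r-1$. Hence $k=1+2\cdot30+8=69$.

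To obtain the form (1), take as state coordinates $\phi_t,p_t,q_t,\lambda p_t$, shift registers for $w_t$ and each $g\kappa_t(e)$, and $\ell^2$ independent white noises of variance $\sigma^2$. Each action is a $\{0,\pm1\}$ vector with at most $\ell+4$ nonzero entries. Use the white coordinates to pad it to exactly $\ell^2$ nonzero entries. Then divide the actions by $\ell$ and multiply the state by $\ell$.

The actions now have unit norm, $d=O(\ell^2+\ell B)$, and the eigenvalues of $\Gamma$ are $0$ and $\rho$. The padding and $\eta_t$ together form an *effective measurement noise* with standard deviation at most $2K\sigma$. Controllability and observability are arranged in Section III-C.

We record three facts about this system.

**(F1)** The variance of $\phi_t$ lies in $[1/(W+1),1]$, and $\phi_t$ is independent of all noise up to round $t-W-2$. By its frequency response, the standard deviation of $\nabla^b\phi_t$ is at most

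$$\max_{0\le x\le1}(2x)^b(1-x^2)^{32b}\le\max_{x\ge0}\big(2xe^{-32x^2}\big)^b\le4^{-b}=M^{-16}.$$

**(F2)** We have $p_t=\sum_{j\ge0}j\rho^{j-1}\zeta_{t-j}$ and $q_t=\sum_{j\ge0}\rho^j\zeta_{t-j}$. As $M\to\infty$, the covariance of $(p_t/M^{3/2},q_t/M^{1/2})$ tends to the nonsingular matrix $\frac14\left(\begin{smallmatrix}1&1\\1&2\end{smallmatrix}\right)$. In particular, $p_t$ has standard deviation at most $M^{3/2}$ and density at most $CM^{-3/2}$. Since $\nabla p_t=q_{t-1}-p_{t-1}/M$, the standard deviations of $\nabla p_t$ and $\nabla^2p_t$ are at most $C\sqrt M$ and $C$.

**(F3)** Define $\Delta_t\ge0$ as $\max(|\phi_t|,p_t)-p_t$ if PAY is played, and as $\max(|\phi_t|,p_t)-s_t\phi_t$ if a tile is played with sign $s_t$. For each action, the tile value plus the padding has standard deviation at most $Kg$. Hence

$$\Big|R_n-\sum_{t=1}^n\mathbb E\Delta_t\Big|\le nM^{-9}.$$

### B. Performance Analysis

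Suppose first that $\mathrm{val}=1$, so that some strategy wins against every coin sequence. The following policy uses this strategy to track $p_t$.

> **Algorithm 1: Tracking by certificates.** Divide time into epochs of $L$ rounds, and epochs into blocks of $B$ rounds. Write $Y_t=s_tX_t$, with $Y_t=0$ for $t\le0$.
>
> 1. Let $s_t$ be the sign of $\hat\phi_t=-\sum_{j=1}^b(-1)^j\binom bjY_{t-j}$, breaking ties arbitrarily.
> 2. In epoch $e\ge4$, let $\hat p_t$ be the value at $t$ of the line through the samples from epochs $e-3$ and $e-1$. In earlier epochs let $\hat p_t=0$.
> 3. If $\hat p_t>0$, play PAY. Otherwise play the scheduled tile with sign $s_t$. The schedule has BLANK in the first $b$ rounds of each block and a clean certificate in the last rounds of the blocks. Its COIN bits agree with $s_t$, and its MOVE bits follow the winning strategy.
> 4. If PAY was played in the epoch, use the first such reward as a sample of $p$ at that round. Otherwise use $\lambda^{-1}\sum s_t\nabla^bY_t$, summed over the last rounds of the blocks, as a sample of $p$ at the last round of the epoch.

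**Theorem 1.** *If $\mathrm{val}=1$, Algorithm 1 has $R_{M^3}\le K^3M^2$.*

*Proof.* Fix $t>4L$. Let $\mathcal E$ be the event that, throughout the $5L$ rounds ending at $t$,

$$|\phi|\le K,\quad|\nabla^b\phi|\le KM^{-16},\quad|\nabla p|\le K\sqrt M,\quad|\nabla^2p|\le K,$$

all tile values have magnitude at most $K^2g$, and all effective measurement noises have magnitude at most $K^2\sigma$. Gaussian tail bounds give $\mathbb P(\mathcal E^c)\le CLe^{-cK^2}$. By Cauchy–Schwarz, $\mathbb E[\Delta_t\mathbf 1_{\mathcal E^c}]\le1/M$. We now work on $\mathcal E$.

In an epoch without PAY, each summand in step 4 equals the value of the corresponding tile, with error at most $KM^{-16}+2^bK^2\sigma$. These values add to $\lambda p$ at the last round. The sample therefore has error at most $2LK^2M^{-2}\le1$. A sample obtained from PAY also has error at most 1.

The two sample times $t'<t''$ used in step 2 satisfy $t''-t'>L$, $t-t''<2L$ and $t-t'<4L$. The error formula for linear interpolation gives

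$$|\hat p_t-p_t|\le5+\tfrac K2(t-t')(t-t'')\le U:=K^{22}.$$

The same bound holds in the preceding $b$ rounds. There are four cases.

- If $p_t>U$, then PAY is played and $\Delta_t=0$.
- If $|p_t|\le U$, then $\Delta_t\le2U$. By (F2), this case contributes at most $CU^2M^{-3/2}\le1/M$ in expectation.
- If $-U-bK\sqrt M\le p_t<-U$, then PAY is not played and $\Delta_t\le2K$. This case contributes at most $CbK^2/M$.
- If $p_t<-U-bK\sqrt M$, then PAY is not played in rounds $t-b,\dots,t$. Thus $|\hat\phi_t-\phi_t|\le KM^{-16}+2^bK^2(g+\sigma)$, and $\Delta_t\le2|\hat\phi_t-\phi_t|\le1/M$.

Hence $\mathbb E\Delta_t\le K^3/(2M)$. The first $4L$ rounds contribute at most $CLM^{3/2}$, and (F3) completes the proof. ∎

The lower bound must cover every way of combining measurements, including incomplete and overlapping certificates. The next lemma shows that, without a certificate, a change in the signal carried by REVEAL can be reproduced exactly by a change in the keys.

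**Lemma 2.** *Fix actions for rounds $1,\dots,t_1$, where $t_1\le2M$, such that no certificate ends in $(M,t_1]$. Suppose REVEAL is played in round $t\in(M,t_1]$. Then one can shift at most $2M$ keys with positive time index, each by $\pm1$, so that the key sum of round $t$ increases by 1 and all other key sums in these rounds are unchanged.*

*Proof.* Call a key *private* if it occurs in exactly one of the rounds $1,\dots,t_1$. A key that is not a label occurs in at most two rounds. Form a graph on the rounds in $(M/2,t_1]$ by joining two rounds that share such a key. Let $\mathcal C$ be the component of $t$. Every key occurring in $\mathcal C$ has positive time index.

Suppose some round of $\mathcal C$ has a private key, and take a simple path to it from $t$. Shift the key on the first edge to raise the sum at $t$. Shift the key on each later edge to cancel the change at its first endpoint. Cancel the last change with the private key. If the path has length zero, shift only the private key. This gives the required shifts.

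Suppose instead that $\mathcal C$ has no private key. We show that its last round $t^*\ge t$ ends a certificate, which is a contradiction. Call the rounds congruent to $t^*$ modulo $B$ *slots*. The argument looks back fewer than $3L<M/2$ rounds, so it stays inside the graph.

The tile at $t^*$ can emit only labels, since any other emitted key would be private or would lead to a later round of $\mathcal C$. It is therefore REVEAL. Following the wait keys backward, we find WAIT tiles until we meet ACCEPT. This happens within $\ell$ slots, because the slot $t^*-\ell B$ emits a timer key. It cannot happen sooner, because the timer key of that ACCEPT must be absorbed no later than $t^*$.

Now consider a separator at a round $v\in\mathcal C$ whose next $\ell-1$ slots contain no separator. The ACCEPT just found is one example. We claim that its preceding $\ell-1$ slots carry the labels $\iota_1,\dots,\iota_{\ell-1}$.

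If not, take the largest $j$ for which the slot $v'=v-(\ell-j)B$ does not emit $\iota_j$. The key $\kappa_{v'}(\iota_j)$ occurs at $v$. Any other occurrence must be at a separator among the $\ell-1$ slots after $v'$. The slots between $v'$ and $v$ hold step tiles by the choice of $j$, and those after $v$ hold no separator by hypothesis. The key is thus private, which proves the claim.

The accumulator keys place all these step tiles in $\mathcal C$ and force their accumulator values to agree. The slot $v-\ell B$ emits both an accumulator key and a timer key, so it holds START or NEXT. If it holds NEXT, it is a separator of the kind just considered, and we repeat the argument. Two step tiles of $\mathcal C$ that are $m$ slots apart agree on the contents of their cell, since otherwise a tape key is private. The rows found in this way therefore form a valid execution.

The last row ends with $\alpha=1$, so it leaves the counter at $JT$. Each time we pass backward through NEXT, the counter left by the row decreases by one. Every row leaves a positive counter, so we reach START after at most $JT$ rows. Since START resets the counter, there are exactly $JT$ rows. They form a certificate ending at $t^*$. ∎

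We now prove the lower bound. It allows the learner extra information, which will let us repeat it over successive time intervals.

**Theorem 2.** *If $\mathrm{val}\le1/2$, every policy has $R_{2M}\ge cK^5$, even if it is told all noise variables up to round 0.*

*Proof. Step 1: certificates are costly.* Fix a possible starting round of a certificate. This fixes its COIN and MOVE rounds. Let $r_i=\mathbf 1\{\phi>0\}$ at the $i$th COIN round. Let $u_i$ be the bit played at the $i$th MOVE round, or 0 if no MOVE tile is played there.

At least $mB\ge W+2$ rounds separate a MOVE round from the next COIN round. By (F1), the value of $\phi$ at that COIN round is independent of the seed and of all noise up to the MOVE round. So the bits $(r_i,u_i)$ are a legitimate randomized play of $J$ copies of the game. Conditionally on the earlier copies, each copy is won with probability at most $1/2$. The conditional probability that one of its $T$ coins has $|\phi|<K^{-2}$ is at most $TK^{-2}\sqrt{W+1}\le1/4$.

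Call a copy *free* if either event occurs. By the Azuma–Hoeffding inequality, more than $7J/8$ copies are free with probability at most $e^{-J/32}$.

If a certificate is played from this starting round, its declared bits win every copy. In each copy that is not free, some declared COIN bit must then differ from $r_i$. That round has $\Delta_t\ge2|\phi_t|\ge2K^{-2}$. Take a union bound over starting rounds. Outside an event of probability $2Me^{-J/32}$,

$$\text{a certificate ends by round }2M\quad\Longrightarrow\quad\sum_{t\le2M}\Delta_t\ge K^5/4. \tag{2}$$

*Step 2: other measurements are uninformative.* Let $\tau$ be the first round in $(M,2M]$ whose action is PAY or completes a certificate. Set $\tau=\infty$ if there is none. Consider a reference experiment, with the same policy, in which REVEAL omits the term $\lambda p_t$ after round $M$.

Condition on the paths of $\phi,p,q$, the seed, and the noise up to round 0. For a fixed action sequence of length $t_1\le2M$, the reward vector is Gaussian in both experiments. The common covariance is $\Sigma=g^2HH^\top+D$, where $H$ maps the keys with positive time index to the key sums and $D$ is positive diagonal. Let $\mu$ be the difference of the means.

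If $t_1<\tau$, we can add suitable multiples of the shifts in Lemma 2 to write $\mu=gHv$, with

$$\|v\|\le\chi:=\frac\lambda g\sqrt{2M}\sum_{M<t\le2M}|p_t|.$$

It follows that $\mu^\top\Sigma^{-1}\mu\le\|v\|^2\le\chi^2$.

By the innovations decomposition, $\mu^\top\Sigma^{-1}\mu/2$ is the sum of the Kullback–Leibler divergences between the successive conditional laws of the rewards. The term for round $t$ depends on the history only through $a_1,\dots,a_t$. The same conditional laws apply under an adaptive policy. The chain rule therefore bounds by $\chi^2/2$ the divergence between the two histories, stopped just before reward $\tau$ or at the end of round $2M$.

By (F2), $\mathbb E\chi\le\sqrt2/M$. Pinsker's inequality now shows that the joint laws of $(\tau,\phi,p)$ in the two experiments differ by at most $1/M$ in total variation.

*Step 3: the learner must either measure or miss.* Define

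$$E^-=\{p_t\le-M^{3/2}\text{ for all }M<t\le2M\},\qquad E^+=\{p_{2M}\ge M^{3/2}\},$$

$$I=\{-20\le p_M/M^{3/2}\le-16,\ |q_M|\le\sqrt M\}.$$

By (F2), $\mathbb P(I)\ge c$. For $1\le j\le M$ write

$$p_{M+j}=\rho^jp_M+j\rho^{j-1}q_M+e_j,$$

where $e_j$ depends only on $(\zeta_t)_{t>M}$. Since $\rho^j\ge1/4$, on $I$ the first two terms add to a number in $[-21M^{3/2},-3M^{3/2}]$.

The part of each $q_{M+j}$ due to the new noise has standard deviation at most $\sqrt M$. Hence $\mathbb E\max_j|e_j|\le M^{3/2}$. Also, $e_M$ has standard deviation at least $cM^{3/2}$. Thus, on $I$, both $E^-$ and $E^+$ have probability at least $c$ given $(p_M,q_M)$.

In the reference experiment, $(\tau,p_M,q_M)$ is independent of $(\zeta_t)_{t>M}$. Consequently

$$\mathbb P(\tau<\infty,E^-)+\mathbb P(\tau=\infty,E^+)\ge c.$$

By Step 2, this also holds in the true experiment with a smaller constant.

On the first event, either PAY is played with $\Delta_\tau\ge M^{3/2}$, or a certificate is completed and (2) applies. On the second event, $\Delta_{2M}\ge M^{3/2}-|\phi_{2M}|$. The exceptional event in (2) and the event $|\phi_{2M}|>K$ have probability tending to zero as $K$ grows. So $\sum_{t\le2M}\Delta_t\ge K^5/4$ with probability at least $c$, and (F3) gives the result. ∎

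Theorems 1 and 2 separate the regret per round in the two cases by a factor of order $K^2$.

### C. LGDS Observability and Hardness

We next show that this separation survives when every action is made to observe the whole state.

**Theorem 3.** *There is an absolute constant $c>0$ such that Problem 1 with $k=69$ is*

1. *EXPTIME-hard in the binary version, with $\gamma(N)=2^{N^c}$;*
2. *PSPACE-hard in the unary version, with $\gamma(N)=N^c$.*

*On the hard instances, the same gap holds for $R^*_{n'}/n'$ at every horizon $n'\ge n$.*

*Proof.* Let $G$ be the companion matrix of $x^d-2$, so $\|G\|\le2$. This polynomial is irreducible over $\mathbb Q$. Hence every nonzero rational vector is cyclic for both $G$ and $G^\top$.

Put $\Gamma'=\Gamma+\varepsilon G$. For a nonzero rational $v$, the determinant of $[v,\Gamma'v,\dots,\Gamma'^{\,d-1}v]$ is a polynomial in $\varepsilon$ of degree $d(d-1)/2$. Its leading coefficient is $\det[v,Gv,\dots,G^{d-1}v]\ne0$. Apply this to one nonzero column of $Q$, and apply the transposed statement to the 69 actions. Some $\varepsilon=jM^{-51}$ with $1\le j\le70d^2$ makes all 70 determinants nonzero, and it can be found in polynomial time. Then $\varepsilon\le M^{-50}$, and the new system is controllable and observable from every action.

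The matrix $\Gamma$ is the direct sum of a nilpotent part, whose powers have norm at most 2, and a block whose $j$th power has norm at most $C(j+1)\rho^j$. Hence $S=\sum_{j\ge0}\|\Gamma^j\|\le M^3$. Expanding the powers of $\Gamma'$ gives

$$\sum_{j\ge0}\|\Gamma'^{\,j}-\Gamma^j\|\le\sum_{i\ge1}S^{i+1}(2\varepsilon)^i\le4\varepsilon S^2.$$

Thus $\Gamma'$ is stable. The two stationary states driven by the same noise satisfy $(\mathbb E\|z_t-z_t'\|^2)^{1/2}\le\varepsilon M^7$.

Run any policy on both systems for at most $M^3$ rounds, with or without the extra information of Theorem 2. Given the process noise and equal histories, the next rewards can be coupled to differ with probability at most $\|z_t-z_t'\|/\sigma$. The histories therefore agree except with probability $\varepsilon M^{34}\le M^{-16}$. In both systems the realized total regret has $L^2$ norm at most $M^5$. The expected regrets differ by at most

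$$2\varepsilon M^{10}+2M^5M^{-8}\le1.$$

Now take any $n'\ge M^3$ in the perturbed system. If $\mathrm{val}=1$, restart Algorithm 1 every $M^3$ rounds. Stationarity and Theorem 1 give

$$R^*_{n'}\le4K^3n'/M.$$

If $\mathrm{val}\le1/2$, apply Theorem 2 to consecutive intervals of $2M$ rounds. The history before an interval is a function of the earlier noise and the seed, so

$$R^*_{n'}\ge\Big\lfloor\frac{n'}{2M}\Big\rfloor(cK^5-1)\ge K\cdot4K^3n'/M.$$

The reduction outputs this system with $n=M^3$ and $\theta=4K^3M^2$, and the gap is at least $K$. All numerators and denominators are at most $K^C$, because $W=O(\log K)$. Also $d\le(|F|+\log K)^C$.

For unary $T$, take the least admissible $K$. The unary length of the output is $N\le K^C$. For binary $T$, take the least admissible $K$ with $\log_2K\ge|F|$. The binary length is then $N\le(\log_2K)^C$. Both reductions run in polynomial time, and Lemma 1 completes the proof. ∎

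## IV. Upper Bounds and Consequences for Policies

Under any policy, the law of $z_t$ given the past is $\mathcal N(\hat z,P)$. After action $a$ and reward $X$, the Kalman filter updates this *belief* to

$$\hat z^+=\Gamma\hat z+\frac{\Gamma Pa\,(X-\langle a,\hat z\rangle)}{a^\top Pa+\sigma^2},\qquad P^+=\Gamma\Big(P-\frac{Paa^\top P}{a^\top Pa+\sigma^2}\Big)\Gamma^\top+Q. \tag{3}$$

The next theorem shows that dynamic programming on rounded beliefs matches Theorem 3. The point to verify is that rounding errors only add up, even over an exponential horizon.

**Theorem 4.** *For $\delta\in(0,1)$, the value $R_n^*$ can be computed within $\delta$ in time $2^{\mathrm{poly}(N,\log(1/\delta))}$, and also in space $\mathrm{poly}(N,n,\log(1/\delta))$. For unary input and fixed $d$, time $\mathrm{poly}(N,1/\delta)$ suffices. In particular, the two problems in Theorem 3 are EXPTIME-complete and PSPACE-complete, respectively.*

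*Proof.* Let $\Lambda\ge2$ bound $n$, $d$, $1/\delta$, $1/\sigma$, $\mathbb E\|z_t\|^2$ and $\max_{t\le n}\|\Gamma^t\|$. Schur triangularization gives $\|\Gamma^t\|\le(1+t\|\Gamma\|_F)^d$, and Cramer's rule bounds the stationary covariance. We may thus take $\log\Lambda\le\mathrm{poly}(N)+\log(1/\delta)$. For unary input and fixed $d$, we may take $\Lambda=\mathrm{poly}(N,1/\delta)$.

Clip the realized regret of each round at $h=16\Lambda^3$. This changes the optimal value by at most $4n\Lambda/h\le\delta/4$. Let $V_t(\hat z,P)\in[0,nh]$ be the optimal clipped regret over rounds $t,\dots,n$. It satisfies the Bellman recursion with transition (3).

Fix a policy and start it from two states $z,z'$ with the same process noise. The trajectories remain within $\Lambda\|z-z'\|$, and the laws of the histories differ by at most $n\Lambda\|z-z'\|/\sigma$ in total variation. Its expected clipped regret is therefore $\Lambda^C$-Lipschitz in the initial state. Couple two Gaussian beliefs through one standard Gaussian vector, and use $\|P^{1/2}-P'^{1/2}\|\le\|P-P'\|^{1/2}$ [16]. Taking the infimum over policies gives

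$$|V_t(\hat z,P)-V_t(\hat z',P')|\le\Lambda^C\big(\|\hat z-\hat z'\|+\|P-P'\|^{1/2}\big). \tag{4}$$

Put $\epsilon=\delta/(12n)$ and $\Omega=4nh\Lambda^2/\delta$. Let $\psi_t(\hat z,P)=\sum_{s=t}^n\mathbb E\|z_s\|^2$ when $z_t\sim\mathcal N(\hat z,P)$. Consider the box of beliefs whose entries have magnitude at most $\Omega$. Round these beliefs to a grid of mesh $\Lambda^{-C}$, adding $d$ mesh units to the diagonal of $P$ to keep it positive semidefinite. For large $C$, rounding changes $V_t$ by at most $\epsilon$, by (4). It also changes $nh\psi_t/\Omega$ by at most $\epsilon$.

Set $\hat V_{n+1}=0$, and set $\hat V_t=0$ outside the box. Inside the box, let $\hat V_t$ be the Bellman update of $\hat V_{t+1}$ at the rounded belief, computed within $\epsilon$. Backward induction gives

$$|\hat V_t-V_t|\le3(n+1-t)\epsilon+nh\psi_t/\Omega.$$

Outside the box this holds because $\psi_t\ge\Omega$. Inside, it follows from the three errors of size $\epsilon$ and from $\mathbb E\psi_{t+1}(\hat z^+,P^+)\le\psi_t(\hat z,P)$. At the stationary initial belief, the error is at most $\delta/2$.

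There are $\Lambda^{O(d^2)}$ grid points. Each expected one-round cost is a Gaussian integral of a bounded Lipschitz function, which a Riemann sum with $\Lambda^{O(d)}$ terms approximates. By (3), each transition probability to a grid cell is a one-dimensional Gaussian integral over an interval. Tabulating $\hat V$ gives the time bounds. Evaluating it by recursion of depth $n$ gives the space bound. Taking $\delta=\min(\theta,1)/3$ decides Problem 1 whenever $\gamma\ge2$. ∎

Finally, we pass from values to policies. The argument for the third statement adapts the treatment of offline precomputation in [7].

**Corollary 1.** *There is $c>0$ such that the following hold for systems with 69 actions that satisfy Assumptions 1–3.*

1. *No deterministic algorithm running in time $2^{N^c}$ approximates $R_n^*$ within a factor $2^{N^c}$ on binary inputs.*
2. *Unless PSPACE = BPP, no randomized algorithm using polynomial time per round guarantees $R_n\le N^cR_n^*$ on unary inputs.*
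3. *Unless PSPACE = EXPTIME, binary inputs do not all admit controllers of polynomial size with $R_n\le2^{N^c}R_n^*$. Here a controller is a Boolean circuit that maps its memory, the rounded reward and fresh random bits to its next memory and action.*

*Proof.* The first statement follows from Theorem 3 and the time hierarchy theorem.

For the others, decrease $c$ so that the stated factors are at most $K/2$ on the hard instances. When $\mathrm{val}=1$, the assumed policy has regret at most $K\theta/2$. When $\mathrm{val}\le1/2$, every policy has regret at least $K\theta$.

The realized regret has second moment at most $M^{10}$, so averaging $M^{O(1)}$ simulated runs separates these cases. Polynomially many bits of precision suffice for the simulation, because the system is stable and the conditional density of each reward is at most $1/\sigma$. For unary inputs, this is a bounded-error polynomial-time algorithm for a PSPACE-hard problem.

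For binary inputs, enumerate all controllers of the permitted size and simulate each, with enough repetitions to make the total error probability small. This takes randomized polynomial space and exponential time. Such computations can be simulated in deterministic polynomial space [17]. ∎

The second statement covers finite-precision implementations of KODE, Kalman-UCB, IDEA and Thompson sampling, as well as any other rule that is computed efficiently from the Kalman filter.

## V. Conclusion

We determined the complexity of approximate regret minimization for the linear bandit driven by a known LGDS. The problem is EXPTIME-complete in general and PSPACE-complete with polynomially bounded parameters. Bounding the number of actions does not help, whereas bounding the state dimension makes the unary problem tractable.

These are worst-case statements about regret, and they do not give a comparable gap for total reward. The hard systems are observable, but their observability Gramians are badly conditioned. A guarantee of near-optimality for an efficient method must therefore rest on quantitative or structural conditions beyond stability, controllability and observability. Identifying such conditions, and deciding whether two actions already suffice for hardness, remain open.

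## References

[1] J. Gornet, Y. Mo, and B. Sinopoli, "An exploration-free method for a linear stochastic bandit driven by a linear Gaussian dynamical system," arXiv:2504.03926, 2025.

[2] J. Gornet, Y. Mo, and B. Sinopoli, "A control theory inspired exploration method for a linear bandit driven by a linear Gaussian dynamical system," arXiv:2510.01364, 2025.

[3] A. Slivkins and E. Upfal, "Adapting to a changing environment: the Brownian restless bandits," in *COLT*, 2008.

[4] I. Bogunovic, J. Scarlett, and V. Cevher, "Time-varying Gaussian process bandit optimization," in *AISTATS*, 2016.

[5] M. Mandl and H. Kekkonen, "Sharper regret bounds for time-varying Gaussian process bandits with constant exploration," arXiv:2608.18863, 2026.

[6] S. Min and D. Russo, "An information-theoretic analysis of nonstationary bandit learning," arXiv:2302.04452, 2023.

[7] C. H. Papadimitriou and J. N. Tsitsiklis, "The complexity of Markov decision processes," *Math. Oper. Res.*, vol. 12, no. 3, 1987.

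[8] C. H. Papadimitriou and J. N. Tsitsiklis, "The complexity of optimal queuing network control," *Math. Oper. Res.*, vol. 24, no. 2, 1999.

[9] S. Guha, K. Munagala, and P. Shi, "Approximation algorithms for restless bandit problems," *J. ACM*, vol. 58, no. 1, 2010.

[10] L. Ye, N. Woodford, S. Roy, and S. Sundaram, "On the complexity and approximability of optimal sensor selection and attack for Kalman filtering," arXiv:2003.11951, 2020.

[11] B. S. Chlebus, "Domino-tiling games," *J. Comput. Syst. Sci.*, vol. 32, no. 3, 1986.

[12] A. Condon, J. Feigenbaum, C. Lund, and P. Shor, "Random debaters and the hardness of approximating stochastic functions," *SIAM J. Comput.*, vol. 26, no. 2, 1997.

[13] C. Lund, L. Fortnow, H. Karloff, and N. Nisan, "Algebraic methods for interactive proof systems," *J. ACM*, vol. 39, no. 4, 1992.

[14] A. Shamir, "IP = PSPACE," *J. ACM*, vol. 39, no. 4, 1992.

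[15] S. Goldwasser, Y. T. Kalai, and G. N. Rothblum, "Delegating computation: interactive proofs for muggles," *J. ACM*, vol. 62, no. 4, 2015.

[16] R. Bhatia, *Matrix Analysis*. Springer, 1997, ch. X.

[17] A. Borodin, S. Cook, and N. Pippenger, "Parallel computation for well-endowed rings and space-bounded probabilistic machines," *Information and Control*, vol. 58, 1983.
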